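# Uniform PAC Without Resets: Polynomial-Time Reinforcement Learning under Approximate Linear Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent deployed in a large environment has an imperfect function approximator and may never be able to repeat an experiment. We give a polynomial-time algorithm for this situation, assuming that its linear features are approximately Bellman complete. With high probability, and simultaneously for every accuracy $\epsilon$ above the approximation error, it is $\epsilon$-suboptimal on only $\tilde O(\mathrm{poly}/\epsilon^2)$ steps of its lifetime. The result covers discounted MDPs observed along a single trajectory and episodic MDPs with adversarial start states. Its main ingredient is a polynomial-time replacement for the nonconvex planning problem of globally optimistic algorithms.

## 1 Introduction

Dann, Lattimore and Brunskill [1] proposed *Uniform-PAC* bounds, which limit the number of mistakes at all accuracies at once and imply both PAC and regret bounds. They proved one for tabular episodic MDPs. Among the challenges they left open were learning without episodes and learning with unrealizable function approximation. We address both with one polynomial-time algorithm.

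We work under *linear Bellman completeness*, the classical condition that Bellman backups of linear functions are linear, and allow it to hold only approximately. It includes tabular and linear MDPs. Existing results under this condition have three gaps:

- (a) Globally optimistic methods reuse all past data, but solve nonconvex programs.
- (b) Efficient methods for general stochastic dynamics need a fixed start distribution, and guarantee only the quality of a final policy.
- (c) Efficient Uniform-PAC methods need the stronger linear MDP assumption.

Our algorithm, COPS, closes all three. From its current state it runs a policy search in simulation. Either the search finds a near-optimal plan, or it meets a plan that the data cannot evaluate accurately relative to that plan's suboptimality. Either plan is worth following.

**Notation and setup.** The MDP has $S$ states, $A$ actions and rewards in $[0,1]$ with mean $r(s,a)$. Our mistake bound depends on $S$ and $A$ only through $\ln(SA)$. At time $t$ the agent takes action $a_t$ in state $s_t$ and observes a reward $r_t$ and a successor $s'_t$. There are two settings.

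- *Discounted.* Here $\gamma<1$ and $s_{t+1}=s_t'$ forever. We choose any integer $H\ge1/(1-\gamma)$ and put $\tau=\gamma^H/(1-\gamma)$.
- *Episodic.* Here $\gamma=1$ and a terminal state $\bot$ is reached within $H$ steps. After termination, an adversary who sees the history chooses the next state. We put $\tau=0$.

Let $\mathcal F_t$ be the history up to $s_t$. Let $V_t$ be the agent's expected discounted reward from time $t$ until termination, if any, given $\mathcal F_t$. Following [2], define
$$\Delta_t=V^\star(s_t)-V_t,\qquad N_\epsilon=\sum_{t=1}^\infty\mathbb I\{\Delta_t>\epsilon\}.$$

The features $\phi(s,a)\in\mathbb R^d$ have Euclidean norm at most one and vanish at $\bot$. Write $\phi_t=\phi(s_t,a_t)$, $\|x\|_C^2=x^\top Cx$ and $|w|_\infty=\max_{s,a}|\langle\phi(s,a),w\rangle|$. As in [5], we assume $\|w\|\le B|w|_\infty$ for all $w$ and a known $B$. Step-dependent episodic features fit this format with $dH$ and $B\sqrt H$ in place of $d$ and $B$. For a failure probability $\delta$, all polynomial factors are expressed through
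$$K=10^4+d+H+B+\ln(SA/\delta).$$

## 2 Uniform PAC and Existing Approximation Frameworks

**Definition 1.** An algorithm is *Uniform-PAC above $\epsilon_0$* if, with probability at least $1-\delta$, it satisfies $N_\epsilon\le\mathrm{poly}(K,1/\epsilon)$ for all $\epsilon>\epsilon_0$.

In the episodic setting with $\epsilon_0=0$, counting only first steps recovers the criterion of [1].

The *inherent Bellman error* is the least $\mathcal I$ such that $r$, and every function
$$(s,a)\mapsto\mathbb E\big[\max_{a'}\langle\phi(s',a'),\theta\rangle\mid s,a\big],\qquad\|\theta\|\le1,$$
is uniformly within $\mathcal I$ of a linear function of $\phi(s,a)$. The MDP is *linear Bellman complete* if $\mathcal I=0$.

**Limitations of global optimism.** ELEANOR [3] has $\sqrt T$ regret plus a term linear in $\mathcal I$. Its planning step maximizes over a nonconvex confidence set.

**Limitations of efficient methods.** Efficient algorithms are known under reachability [4], for a constant number of actions [5], and for deterministic transitions [7, 8]. Fan [9] recently gave one that outputs a near-optimal policy in complete episodic MDPs with stochastic transitions and any finite action set. The policy search in [5] reruns old policies with new continuations, which is impossible without resets. For linear MDPs [10], Uniform-PAC [11] and constant-regret [12] bounds are known. They rely on clipping value functions, and completeness does not survive clipping.

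### 2.1 Relationships between Approximation Errors

Let $g_\theta(s)$ be the feature $\phi(s,a)$ that maximizes $\langle\phi(s,a),\theta\rangle$, with ties broken lexicographically in the features. We access actions only through this maximization. Fix perturbations $u_1,\dots,u_n\in\mathbb R^d$; the default is $n=1$ and $u_1=0$. With $\bar\theta=\theta/\|\theta\|$ (a fixed unit vector if $\theta=0$), the *rule* $\theta$ has mean feature
$$\phi_\theta(s)=\frac1n\sum_{i=1}^n g_{\bar\theta+u_i}(s).$$

The *closure error* $\zeta$ is the least number at least $2\max_i\|u_i\|$ for which there are a vector $\omega$ and matrices $M_\theta$ with
$$|r(s,a)-\langle\phi(s,a),\omega\rangle|\le\zeta,\qquad\big\|\gamma\,\mathbb E[\phi_\theta(s')\mid s,a]-M_\theta\phi(s,a)\big\|\le\zeta\tag{1}$$
for all $s,a,\theta$. The definitions give
$$\langle\phi_\theta(s),\theta\rangle\ge\max_a\langle\phi(s,a),\theta\rangle-\zeta\|\theta\|.\tag{2}$$

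**Theorem 1.**

- (a) With the default rule, a linear Bellman complete MDP has $\zeta=0$.
- (b) With the default rule, $\zeta\le\nu$ if the rewards, and the transition laws in $\ell_1$, are within $\nu$ of those of a complete MDP with the same features.
- (c) Draw $n=\mathrm{poly}(K,1/\sigma)$ perturbations uniformly from the ball of radius $\sigma\le1$. With probability at least $1-\delta$, we have $\zeta\le7\sigma+2d\mathcal I/\sigma$.

Parts (a) and (c) are versions of observations of Golowich and Moitra [5, 6]. Appendix A has the proofs.

## 3 The COPS Algorithm

COPS stands for Certified Optimistic Policy Search. A *plan* is a sequence of rules $\pi=(\theta_1,\dots,\theta_H)$. From the current state $s$, its *flows* and *return* are
$$\mu_1=\phi_{\theta_1}(s),\qquad\mu_{h+1}=M_{\theta_{h+1}}\mu_h,\qquad\rho^\pi=\sum_h\langle\mu_h,\omega\rangle.$$
The algorithm has four components.

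**Estimation.** Each transition $i$ receives a level $k_i\in\{1,2,\dots,\infty\}$. With sums over past transitions of level at most $k$, put
$$\Sigma_k=I+\sum_i\frac{\phi_i\phi_i^\top}{k_i^4},\qquad\hat\omega_k=\Sigma_k^{-1}\sum_i\frac{r_i\phi_i}{k_i^4},\qquad\hat M_{\theta,k}=\gamma\sum_i\frac{\phi_\theta(s_i')\phi_i^\top}{k_i^4}\,\Sigma_k^{-1}.$$
Assigning levels follows [11]. The weights $k_i^{-4}$ make one confidence radius valid at all times.

**Evaluation.** To evaluate a plan at level $\ell$, let $\hat\mu$ minimize
$$\sum_{h\le H}K^4\|x_h\|^2_{\Sigma_\ell^{-1}}+\sum_{h<H}\|x_{h+1}-\hat M_{\theta_{h+1},\ell}\,x_h\|^2\quad\text{subject to }x_1=\phi_{\theta_1}(s),\tag{3}$$
and put $\hat r_h=\langle\hat\mu_h,\hat\omega_\ell\rangle$.

**Search.** The search takes an accuracy $\epsilon=2^{-\ell}$ and a guess $\bar\rho$ of the optimal return. For each step $h$ it keeps a list $\mathcal L_h$ of triples $(\pi^i,x_i,\hat D_i)$, initially empty.

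For a positive definite $C$, let $\mathfrak B(C)$ consist of a $C$-orthonormal basis and its negatives. Put $\alpha=K^{-8}$ and $\kappa=K^{24}$. With sums over $\mathcal L_h$, define
$$\Lambda_h=I+\sum_ix_ix_i^\top,\qquad\Gamma_h=K^{16}I+\sum_ix_ix_i^\top,$$
$$\mathcal V_h=K^{15}\mathfrak B(\Gamma_h),\qquad\mathcal Z_h=\alpha^{-1}\mathcal V_h\cup K^{20}\mathfrak B(\Lambda_h).$$
The *deviation* $\pi^{j,z}$ is the plan $\pi$ with $z$ added to its $j$th rule.

> **Algorithm 1: Search$(\ell,\bar\rho)$**
>
> To *query* a plan $\pi$:
> 1. Evaluate it and set $\hat D=\bar\rho-\sum_h\hat r_h$. Halt if $\hat D\le0$.
> 2. If $x=\kappa\hat\mu_h/\hat D$ has $\|x\|_{\Lambda_h^{-1}}>2$ for some $h$, append $(\pi,x,\hat D)$ to $\mathcal L_h$ and restart the pass. Before restarting, if $|\mathcal L_h|>2d$, delete an entry with smallest updated $\|x_i\|_{\Lambda_h^{-1}}$.
>
> To *test* $\pi$ at step $h$, query $\pi$ and all $\pi^{j,z}$ with $j>h$ and $z\in\mathcal Z_j$.
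>
> A *pass* does the following for $h=H,\dots,1$:
> 1. For each entry $i$ of $\mathcal L_h$, let the *hybrid* $\pi$ use the first $h$ rules of $\pi^i$ and then $\theta_{h+1},\dots,\theta_H$. Test it at step $h$ and set
> $$Y_i=\sum_{j\ge h}\hat r_j(\pi)+\sum_{j>h}\sum_{v\in\mathcal V_j}\langle\hat\mu_j(\pi^{j,v/\alpha}),v\rangle.$$
> 2. Set $\theta_h=\Lambda_h^{-1}\sum_ix_i\,\kappa Y_i/\hat D_i$.
>
> The pass ends by testing $(\theta_1,\dots,\theta_H)$ at step $0$.
>
> Halt when a pass ends or the number of restarts exceeds $2dH\log_2(K^{25}/\epsilon)$. On halting, return all queried plans.

**Certification.** A *level-$\ell$ certificate* for a plan is a sequence $f_1,\dots,f_H\in\mathbb R^d$, with $f_{H+1}=0$, that maximizes $\langle\phi_{\theta_1}(s),f_1\rangle$ subject to
$$\sum_h\Big(\|f_h\|^2+\sum_{k\le\ell}k^{-2}\big\|f_h-\hat\omega_k-\hat M_{\theta_{h+1},k}^\top f_{h+1}\big\|_{\Sigma_k}^2\Big)\le K^{94}.\tag{4}$$
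This is linear optimization over an ellipsoid. If the ellipsoid is empty, there is no certificate.

Put $\eta_\ell=K^{50}\ell\,2^{-\ell}$. For $h\le H$, a certificate created at time $t-h+1$ makes the following *offer* for action $a$ at time $t$:
$$\langle\phi(s_t,a),f_h\rangle-(H-h+1)\eta_\ell.$$
Every action also has a default offer of zero.

> **Algorithm 2: COPS.** For $t=1,2,\dots$:
> 1. From state $s_t$, run Search$(\ell,\bar\rho)$ for all $1\le\ell\le\log_2t$ and all multiples $\bar\rho$ of $2^{-\ell}$ in $[-4H,4H+2]$. Certify each returned plan at its level.
> 2. Take an action with the largest offer.
> 3. Let $k_t$ be the least $k$ with $1\le k\le\log_2t$ and $\|\phi_t\|_{\Sigma_k^{-1}}>2^{-k}$, or $\infty$ if there is none.

Several ingredients come from earlier work.

- A pass is policy search by dynamic programming [13] with exploration rewards, as in [5]. Related rewards appear in [9].
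- The choice between a good plan and an informative one goes back to [14]. The determinant argument for the lists follows [15].
- Convex confidence sets for a fixed policy appear in [16]. Acting on a maximum of linear functions resembles point-based value iteration [17].

The new elements are the relative-error search, its simulation from off-policy data, and the certificates that let plans from different times and levels compete.

## 4 Uniform PAC Analysis

**Theorem 2.** There is a universal constant $c$ such that the following holds in both settings. With probability at least $1-\delta$, COPS satisfies
$$N_\epsilon\le\frac{cK^{107}\ln^9(K^2/\epsilon)}{\epsilon^2}$$
simultaneously for all $\epsilon\in(0,H]$ with
$$\epsilon\ge2\tau+cK^{103}\zeta\ln^3(K^2/\epsilon).$$
On the same event, for all $T$,
$$\sum_{t\le T}\Delta_t=\tilde O\big(K^{54}\sqrt T+(\tau+K^{103}\zeta)T\big).$$
COPS does not use $\zeta$ and is deterministic given the perturbations. Step $t$ takes $\mathrm{poly}(K,n,t)$ real arithmetic operations, including square roots, and maximizations over actions.

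In complete episodic MDPs we have $\tau=\zeta=0$, so COPS is Uniform-PAC at every accuracy. In discounted MDPs, any prescribed $\tau$ costs only $H=\lceil(1-\gamma)^{-1}\ln(1/((1-\gamma)\tau))\rceil$. To our knowledge, this is the first polynomial-time algorithm for general linear Bellman complete MDPs that learns without resets, and the first that is Uniform-PAC.

### 4.1 Enabling Optimism in Polynomial Time

Call level $k$ *accurate* if, for all $x$ and $\theta$,
$$\|(\hat M_{\theta,k}-M_\theta)x\|\le K^2\|x\|_{\Sigma_k^{-1}},\qquad|\langle x,\hat\omega_k-\omega\rangle|\le K^2\|x\|_{\Sigma_k^{-1}}.\tag{5}$$
At level $\ell$, the *uncertainty* of a plan is $U(\pi)=\big(\sum_h\|\mu_h\|^2_{\Sigma_\ell^{-1}}\big)^{1/2}$.

**Theorem 3 (Optimistic planning).** Suppose level $\ell$ is accurate and $\epsilon=2^{-\ell}\ge K^{51}\zeta$. From any state $s$, one of the level-$\ell$ searches returns a plan with
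$$\rho^\pi+K^{41}U(\pi)\ge V^\star(s)-\tau-4\epsilon.$$

The theorem assumes no coverage by the data. Up to the polynomial factor, it is the property for which globally optimistic methods solve a nonconvex program.

### 4.2 Proof Sketch

Suppose no queried plan is optimistic. Then every evaluation error is a small fraction of the evaluated plan's suboptimality. Weighting flows by inverse suboptimality makes the errors uniformly small.

The usual obstacle is circular. Bonuses must exceed estimation errors, while estimation errors grow with the bonuses. We break the circle with the expression
$$\max_a\langle\phi,q\rangle+\max_a\langle\phi,e\rangle-\max_a\langle\phi,q+e\rangle,$$
which was used in [5]. It lies in $[0,2\|q\|]$ however large the error $e$ is.

We do not try to dominate this expression by a bonus at the same state. We first take its backup, which is linear, bounded independently of $e$, and small on the listed flows. A bonus of fixed size then dominates the backup.

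Finally, the largest offer is optimistic and nearly satisfies a one-step Bellman inequality. Its violations are charged to transitions of low level, and each level contains boundedly many transitions.

### 4.3 Discussion of the COPS Bound

The rate $1/\epsilon^2$ is necessary even in tabular MDPs [1]. A floor proportional to the misspecification is necessary even in linear bandits [18].

The result falls short in three respects.

- The exponents of $K$ are large. They were chosen for ease of checking, and COPS is not a practical algorithm.
- The floor is linear in $\zeta$, and hence in the distance to a complete MDP. Given only a bound on $\mathcal I$, Theorem 1(c) yields $\zeta\le9\sqrt{d\mathcal I}$, whereas the inefficient method of [3] has linear dependence.
- In the discounted setting, uniformity stops at the exponentially small accuracy $2\tau$.

## 5 Conclusion

Under linear Bellman completeness, optimistic planning from off-policy data takes polynomial time. Lifetime mistake bounds are therefore compatible with efficient computation, imperfect features and the absence of resets. It remains open to remove the three limitations above, and to obtain $\sqrt T$ regret efficiently for the average-reward criterion.

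## References

1. C. Dann, T. Lattimore, E. Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. NeurIPS, 2017.
2. S. Kakade. *On the Sample Complexity of Reinforcement Learning*. PhD thesis, UCL, 2003.
3. A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. arXiv:2003.00153.
4. A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Provably efficient reward-agnostic navigation with linear value iteration. arXiv:2008.07737.
5. N. Golowich, A. Moitra. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. arXiv:2406.11640.
6. N. Golowich, A. Moitra. The role of inherent Bellman error in offline reinforcement learning with linear function approximation. arXiv:2406.11686.
7. R. Wu, A. Sekhari, A. Krishnamurthy, W. Sun. Computationally efficient RL under linear Bellman completeness for deterministic dynamics. arXiv:2406.11810.
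8. Z. Mhammedi, A. Rakhlin, N. Okolo. End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions. arXiv:2603.23461.
9. C. Fan. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768.
10. C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
11. J. He, D. Zhou, Q. Gu. Uniform-PAC bounds for reinforcement learning with linear function approximation. NeurIPS, 2021.
12. W. Zhang, Z. Fan, J. He, Q. Gu. Achieving constant regret in linear Markov decision processes. NeurIPS, 2024.
13. J. Bagnell, S. Kakade, A. Ng, J. Schneider. Policy search by dynamic programming. NeurIPS, 2003.
14. M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
15. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
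16. A. Zanette, M. Wainwright, E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. NeurIPS, 2021.
17. J. Pineau, G. Gordon, S. Thrun. Point-based value iteration: An anytime algorithm for POMDPs. IJCAI, 2003.
18. T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
19. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

# Appendices

We use $d,H,B\le K$ and $K\ge10^4$ throughout.

## A Framework Relation Proofs

**Proof of Theorem 1.** (a) For small $\nu>0$, the vector $\bar\theta+(\nu,\nu^2,\dots,\nu^d)$ strictly orders the finitely many distinct features, in agreement with the tie-breaking rule. Thus $g_{\theta'}=g_{\bar\theta}$ on an open set of $\theta'$. For each such $\theta'$, completeness makes $\mathbb E[\langle g_{\bar\theta}(s'),\theta'\rangle\mid s,a]$ linear in $\phi(s,a)$. These $\theta'$ span $\mathbb R^d$, which gives (1) with $\zeta=0$.

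(b) Use $\omega$ and $M_\theta$ of the complete MDP, together with $\|\phi_\theta\|\le1$.

(c) Let $\theta$ be a unit vector, $u$ uniform in the ball of radius $\sigma$, and $z$ uniform on the unit sphere. By the divergence theorem,
$$\mathbb E_u\,g_{\theta+u}(s)=\frac d\sigma\,\mathbb E_z\big[z\max_a\langle\phi(s,a),\theta+\sigma z\rangle\big].$$
Distance to a subspace is convex. Hence the conditional expectation of this quantity at $s'$ is within $2d\mathcal I/\sigma$ of a linear function of $\phi(s,a)$.

It remains to pass to the finite sample. The map $g_\theta$ changes only across the at most $SA^2$ hyperplanes $\langle\phi(s,a)-\phi(s,a'),\theta\rangle=0$. Take a $\nu$-net of the sphere with $\nu=\sigma^2/(dSA^2)$ and at most $(3/\nu)^d$ points. One-dimensional marginals of $u$ have density at most $d/\sigma$. So for each net point $\theta_0$, the point $\theta_0+u$ is within $\nu$ of a hyperplane with probability at most $2\sigma$.

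By Hoeffding's inequality and a union bound, $n=\mathrm{poly}(K,1/\sigma)$ samples ensure the following at every net point, with probability at least $1-\delta$:

- At most $3\sigma n$ of the points $\theta_0+u_i$ are within $\nu$ of a hyperplane.
- For all $s$, $\|\phi_{\theta_0}(s)-\mathbb E_ug_{\theta_0+u}(s)\|\le\sigma$.

If $\|\bar\theta-\theta_0\|\le\nu$, the first property gives $\|\phi_\theta(s)-\phi_{\theta_0}(s)\|\le6\sigma$. Adding the errors proves the claim. ∎

## B Planning Problem of COPS

Fix $s$ and assume the hypotheses of Theorem 3. Define
$$q_H=\omega,\qquad q_{h}=\omega+M_{q_{h+1}}^\top q_{h+1},\qquad\rho^\star=\langle\phi_{q_1}(s),q_1\rangle.$$
Thus $\rho^\star$ is the return of the plan $(q_1,\dots,q_H)$. Put $\iota=K^{24}\zeta\le\epsilon K^{-27}$.

### B.1 Flows and Their Evaluation

**Lemma B.1.**

- (a) A product of at most $H$ matrices $M_\theta^\top$ increases $|\cdot|_\infty$ by a factor of at most $2$, and has operator norm at most $2B$.
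- (b) All flows have norm at most $2$. Fix the first $j-1$ rules of a plan, and let $y(\theta)$ be the $j$th flow when the $j$th rule is $\theta$. Then
$$\langle y(\theta)-y(\theta'),\theta\rangle\ge-\iota\qquad\text{for all }\theta'\text{ and }\|\theta\|\le K^{21}.\tag{6}$$
- (c) We have $|q_h|_\infty\le4H$, $\|q_h\|\le K^3$ and $\rho^\star\ge V^\star(s)-\tau-K^5\zeta$.
- (d) For $h\ge0$, replacing the rules of a plan after step $h$ by $q_{h+1},\dots,q_H$ lowers its return by at most $H\iota$.

*Proof.* (a) By (1), $|M_\theta^\top w|_\infty\le|w|_\infty+\zeta\|w\|\le(1+B\zeta)|w|_\infty$. Also $(1+B\zeta)^H\le2$.

(b) Execute the plan in the true MDP, choosing uniformly among the $n$ greedy actions at each step. Let $\bar\mu_h=\gamma^{h-1}\mathbb E\,\phi(s_h,a_h)$. By (1), $\|\bar\mu_{h+1}-M_{\theta_{h+1}}\bar\mu_h\|\le\zeta$, so (a) gives $\|\mu_h-\bar\mu_h\|\le2BH\zeta$. This bounds the norm. Together with (2), it bounds the left side of (6) below by $-(1+4BH)\zeta\|\theta\|\ge-\iota$.

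(c) The norm bounds follow from (a) and $|\omega|_\infty\le2$. By (1) and (2), the recursion for $q_h$ is value iteration with error at most $3K^3\zeta$ per step. Truncation to $H$ steps costs at most $\tau$.

(d) By telescoping, the return increases by $\sum_{j>h}\langle y_j(q_j)-y_j(\theta_j),q_j\rangle$, where $y_j$ follows the original plan before step $j$. Apply (6). ∎

**Lemma B.2.** Both $\|\hat\mu_h-\mu_h\|$ and $|\hat r_h-\langle\mu_h,\omega\rangle|$ are at most $K^6U(\pi)$.

*Proof.* By (5), the objective (3) is at most $2K^4U^2$ at the true flows. Hence each of its terms at $\hat\mu$ is at most $2K^4U^2$. Using (5) again,
$$\|\hat\mu_{h+1}-M_{\theta_{h+1}}\hat\mu_h\|\le3K^2U.$$
Lemma B.1(a) gives $\|\hat\mu_h-\mu_h\|\le6BHK^2U$. Since $\|\omega\|\le2B$, the reward error is at most $2K^2U+12B^2HK^2U\le K^6U$. ∎

### B.2 Proof of Theorem 3

The grid contains a guess $\bar\rho\in[\rho^\star+\epsilon,\rho^\star+2\epsilon]$. Consider the search with this guess, and put $D(\pi)=\bar\rho-\rho^\pi$. By Lemma B.1(d), $D(\pi)\ge\epsilon/2$ for every plan. Consequently
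$$6dH\iota\le D(\pi)/\kappa.\tag{7}$$

If a queried plan has $D(\pi)\le K^{41}U(\pi)$, Lemma B.1(c) finishes the proof. By Lemma B.2, we may therefore assume:
$$\text{every query }\pi\text{ has evaluation errors at most }K^{-35}D(\pi).\tag{8}$$
We show that a pass then ends, and that its final plan has $D\le3\epsilon$. By Lemma B.1(c), that also finishes the proof.

**Termination.** By (8), $\hat D\in[D/2,2D]$, and every listed vector has norm at most $9\kappa/\epsilon$. Thus $\det\Lambda_h\le(K^{25}/\epsilon)^{2d}$.

An insertion multiplies the determinant by more than $5$. The squared norms $\|x_i\|^2_{\Lambda_h^{-1}}$ sum to at most $d$, so a deletion from $2d+1$ entries at most halves it. Each restart therefore at least doubles some determinant, and a pass ends within the restart limit.

Consider that final pass. It makes no insertion, so every plan it queries satisfies
$$\|\mu_j\|_{\Lambda_j^{-1}}\le5D(\pi)/\kappa\qquad\text{for all }j.\tag{9}$$

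**The induction.** Let $\theta_1,\dots,\theta_H$ be the rules of the final pass. We define its value vectors $p_j$, its value vectors with bonuses $w_j$, and correction vectors $c_j$.

Start from $p_H=w_H=\omega$ and $c_H=0$. Omitting the index $j$ on the right, set $\psi=\theta+(\theta-w)/\alpha$ and
$$\begin{aligned}
p_{j-1}&=\omega+M_\theta^\top p,\\
w_{j-1}&=\omega+M_\theta^\top w+\sum_{v\in\mathcal V}M_{\theta+v/\alpha}^\top v,\\
c_{j-1}&=M_\theta^\top c+\big[M_q^\top q+\alpha M_\psi^\top\psi-M_{q+\alpha\psi}^\top(q+\alpha\psi)\big].
\end{aligned}$$
For $j=1$, read $M_\theta$ as the column $\phi_\theta(s)$ and $\omega$ as $0$. This defines scalars $p_0,w_0,c_0$, and we put $\mu_0=1$ and $q_0=\rho^\star$.

Each $v\in\mathcal V_j$ has $\|v\|\le K^7$ and $\|v\|_{\Lambda_j}\le K^{15}$. Lemma B.1(a) therefore gives $\|p_j\|\le K^3$ and $\|w_j\|\le9K^{10}$.

We prove the following for $j=H,\dots,1$:
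$$\|\theta_j-w_j\|_{\Lambda_j}\le K^{11},\qquad\|\theta_j-p_j\|_{\Lambda_j},\ \|\theta_j-q_j\|_{\Lambda_j}\le K^{19},\qquad c_j\in\operatorname{conv}\mathcal V_j.\tag{10}$$

Fix $h\ge0$ and assume (10) for all $j>h$. The rules to which we apply (6) below then have norm at most $K^{21}$. Let $\pi$ be a plan tested at step $h$, with flows $\mu_j$ and $D=D(\pi)$.

**Step 1: nearby rules have small flows.** Fix $j>h$ and omit this index. Let $y(\cdot)$ follow $\pi$ before step $j$. For $z\in\mathcal Z$, put $D'=D(\pi^{j,z})$. Since $\|p-\theta-z\|_\Lambda\le2K^{23}$, inequalities (6) and (9) give
$$D'-D=\langle y(\theta)-y(\theta+z),p\rangle\le\iota+2K^{23}\cdot5(D+D')/\kappa.$$
Hence
$$D'\le2D,\qquad\|y(\theta+z)\|_{\Lambda^{-1}}\le10D/\kappa\qquad(z\in\mathcal Z).\tag{11}$$

Now let $z$ be any vector with $\|z\|_\Lambda\le K^{19}$, and put $y=y(\theta+z)$. Choose $z'\in K^{20}\mathfrak B(\Lambda)$ with $\langle y,z'\rangle\ge K^{20}\|y\|_{\Lambda^{-1}}/\sqrt d$. Adding (6) for $\theta+z$ and for $\theta+z'$ gives
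$$\langle y,z'-z\rangle\le\langle y(\theta+z'),z'-z\rangle+2\iota.$$
The left side is at least $K^{20}\|y\|_{\Lambda^{-1}}/(2\sqrt d)$. By (11), the right side is at most $20K^{20}D/\kappa+2\iota$. Therefore
$$\|y(\theta+z)\|_{\Lambda^{-1}}\le KD/\kappa\qquad\text{whenever }\|z\|_\Lambda\le K^{19}.\tag{12}$$
By (10), this covers the rules $q$ and $\psi$.

**Step 2: optimism up to the correction.** We claim
$$\langle\mu_h,w_h+c_h-q_h\rangle\ge-6dH\iota.\tag{13}$$

Fix $j>h$. In this step only, let $\mu$ be the $(j-1)$th flow of an arbitrary plan, and let $y(\cdot)$ follow that plan. Put
$$y_0=y(\theta),\qquad y'=y(q+\alpha\psi),\qquad b_v=\langle y(\theta+v/\alpha)-y_0,v\rangle.$$
For any rule $\theta''$, applying (6) to $\theta+v/\alpha$ and to $\theta$ gives
$$b_v\ge\langle y(\theta'')-y_0,\alpha\theta+v\rangle-2\iota.$$
Taking $\theta''=\theta$ shows that every $b_v\ge-2\iota$. Since $c\in\operatorname{conv}\mathcal V$, some $v$ has $\langle y'-y_0,v\rangle\ge\langle y'-y_0,c\rangle$. Taking $\theta''=q+\alpha\psi$ for this $v$ yields
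$$\sum_vb_v\ge\langle y'-y_0,\alpha\theta+c\rangle-4d\iota.$$

Use the recursions, $\sum_vv=0$ and $w+\alpha\psi=(1+\alpha)\theta$. With (6) for $\psi$ and then for $\theta$,
$$\begin{aligned}
&\langle\mu,w_{j-1}+c_{j-1}-q_{j-1}\rangle-\langle y',w+c-q\rangle\\
&\qquad=\langle y_0-y',w+c\rangle+\alpha\langle y(\psi)-y',\psi\rangle+\sum_vb_v\\
&\qquad\ge\langle y_0-y',(1+\alpha)\theta+c\rangle+\sum_vb_v-\iota\ \ge\ -6d\iota.
\end{aligned}$$
The vector $y'$ is again a flow, and $w_H+c_H-q_H=0$. Iterating proves (13).

**Step 3: corrections and bonuses are small along $\pi$.** Let $y(\cdot)$ follow $\pi$ again. Then $\langle\mu_h,c_h\rangle=\sum_{j>h}G_j$, where
$$G_j=\langle y(q),q\rangle+\alpha\langle y(\psi),\psi\rangle-\langle y(q+\alpha\psi),q+\alpha\psi\rangle.$$
By (6), $G_j\ge-2\iota$ and
$$G_j\le\alpha\langle y(\psi)-y(q),\psi\rangle+\iota\le\langle y(\psi)-y(q),\alpha(\psi-q)\rangle+2\iota.$$
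The vector $\alpha(\psi-q)=\alpha(\theta-q)+(\theta-w)$ has $\Lambda$-norm at most $2K^{11}$. By (12) and (7),
$$|\langle\mu_h,c_h\rangle|\le5K^{13}D/\kappa.\tag{14}$$

Next, $\langle\mu_h,w_h-p_h\rangle=\sum_{j>h}\sum_v\langle y(\theta+v/\alpha),v\rangle$, and (11) bounds each term. Lemma B.1(d) bounds $\langle\mu_h,q_h-p_h\rangle$ from below, while (13) bounds it from above. We obtain
$$|\langle\mu_h,w_h-p_h\rangle|\le20K^{17}D/\kappa,\qquad|\langle\mu_h,q_h-p_h\rangle|\le21K^{17}D/\kappa.\tag{15}$$

If $h=0$, then $D=\bar\rho-\rho^\star+q_0-p_0\le2\epsilon+21K^{-7}D$. So $D\le3\epsilon$, as required.

If $h\ge1$, then $\pi$ is the hybrid of an entry $i$. Put $D_i=D(\pi^i)$. Lemma B.1(d), applied to $\pi^i$, gives $D\le D_i+H\iota+\langle\mu_h,q_h-p_h\rangle$. By (15),
$$D\le2D_i.\tag{16}$$

**Step 4: closing the induction for $h\ge1$.** The hybrid and $\pi^i$ have the same $h$th flow. By (8), every $z$ with $\|z\|\le10K^{10}$ satisfies
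$$|\langle x_i,z\rangle|\le2\kappa|\langle\mu_h,z\rangle|/D_i+1.\tag{17}$$

With exact evaluations, $Y_i$ would equal $\langle\mu_h,w_h\rangle$. By (11) and (16), each plan used in $Y_i$ has $D(\cdot)\le4D_i$. So (8) gives
$$|\kappa Y_i/\hat D_i-\langle x_i,w_h\rangle|\le2\kappa K^{-35}\big(4H(1+2dK^7)+9K^{10}\big)\le1.$$
The ridge formula for $\theta_h$ then yields $\|\theta_h-w_h\|_{\Lambda_h}\le\|w_h\|+\sqrt{2d}\le K^{11}$.

By (15)–(17), both $w_h-p_h$ and $q_h-p_h$ have $\Lambda_h$-norm at most
$$10K^{10}+85\sqrt{2d}\,K^{17}\le2K^{18}.$$
This proves the three norm bounds in (10).

It remains to bound $c_h$. For $j>h$ and any state $s'$, (2) gives
$$-1\le\langle\phi_q(s'),q\rangle+\alpha\langle\phi_\psi(s'),\psi\rangle-\langle\phi_{q+\alpha\psi}(s'),q+\alpha\psi\rangle\le2\|q\|+1.$$
For the upper bound, compare $\phi_{q+\alpha\psi}$ with $\phi_\psi$ in the last term. By (1), the bracket in the recursion for $c_{j-1}$ therefore has $|\cdot|_\infty\le3K^3$. Lemma B.1(a) gives $\|c_h\|\le6BHK^3\le K^6$.

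Combining this with (14), (16) and (17),
$$\|c_h\|_{\Gamma_h}\le K^8K^6+21\sqrt{2d}\,K^{13}\le2K^{14}.$$
The convex hull of $\mathcal V_h$ contains the $\Gamma_h$-ball of radius $K^{15}/\sqrt d\ge2K^{14}$. This proves (10) at $h$, and hence the theorem. ∎

## C Details of PAC Analysis

Call level $k$ *valid* if $k2^k\zeta\le K^{-51}$. All levels below a valid level are valid. Let $\mathcal E$ be the event that every valid level is accurate at all times. Let $W_t\in[0,K^{47}]$ be the largest offer at time $t$.

For a fixed valid $k$, define the *excess*
$$e_t=\Big(W_t-\mathbb E\big[r_t+\gamma W_{t+1}\mathbb I\{s_t'\ne\bot\}\mid\mathcal F_t\big]-\eta_k\Big)_+\in[0,K^{47}].$$
We prove Theorem 2 first and then the lemmas it uses.

### C.1 Proof of Theorem 2

Put $L=Hk$ and $Z_t=e_t+\dots+e_{t+L-1}$. Unrolling the definition of $e_t$ for $L$ steps gives
$$W_t\le V_t+(L+1)\eta_k+\mathbb E[Z_t\mid\mathcal F_t].$$
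The remainder after $L$ steps is zero in the episodic setting. In the discounted setting it is at most $\gamma^LK^{47}\le\eta_k$.

Let $\epsilon_k=K^{52}k^22^{-k}$. On $\mathcal E$ and for $t\ge2^k$, Lemma C.3 now gives
$$\Delta_t\le\tau+\epsilon_k/2+\mathbb E[Z_t\mid\mathcal F_t].\tag{18}$$

Apply Lemma D.2 to $Z_t/(LK^{47})$ along each residue class of $t\ge2^k$ modulo $L$, with failure probability $\delta/(4k^2L)$. Over all $k$ and all classes, these probabilities sum to at most $\delta/2$. By Lemma C.2, all these bounds and $\mathcal E$ hold together with probability at least $1-\delta$. On that event, Lemma C.4 gives
$$\sum_{t\ge2^k}\mathbb E[Z_t\mid\mathcal F_t]\le2LK^{53}k^62^k+2L^2K^{47}\ln\frac{4k^2L}\delta\le3K^{54}k^72^k.$$
With (18), every valid $k$ satisfies
$$N_{\tau+\epsilon_k}\le2^k+6K^2k^54^k\le K^{107}k^9/\epsilon_k^2.$$

Given $\epsilon\le H$, take the least $k$ with $\epsilon_k\le\epsilon/2$. Then $\epsilon_k>\epsilon/4$ and $k=O(\ln(K^2/\epsilon))$. This level is valid when $\epsilon\ge4K^{103}k^3\zeta$. If also $\epsilon\ge2\tau$, the mistake bound follows.

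The regret bound follows from $\sum_{t\le T}\Delta_t\le\int_0^H\min\{T,N_\epsilon\}\,d\epsilon$.

At time $t$ there are $O(Ht)$ searches. Each makes $O(dH\ln(Kt))$ passes of $O(d^2H^2)$ queries. Evaluation and certification are linear algebra in dimension $dH$ on at most $t$ transitions. Each of the polynomially many live certificates needs one maximization over actions. ∎

### C.2 Failure Events and Their Probabilities

**Lemma C.1.** At most $8dj^54^j$ transitions ever receive level $j$.

*Proof.* Let $G_j$ be the sum of $\phi_i\phi_i^\top$ over transitions of level $j$. Since $\Sigma_j\succeq I+j^{-4}G_j$, each such transition multiplies $\det(I+j^{-4}G_j)$ by at least $1+j^{-4}4^{-j}$.

After $m$ of them, the determinant is at most $(1+z)^d$ with $z=m/(dj^4)$. Thus $z\le2\cdot4^j\ln(1+z)$, which implies $z\le8j4^j$. ∎

**Lemma C.2.** $\mathbb P(\mathcal E)\ge1-\delta/2$.

*Proof.* The map $g_\theta$ depends only on the face containing $\theta$ in an arrangement of at most $SA^2$ hyperplanes. So there are at most $N=(3SA^2)^d$ such maps.

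Consider the $dN+1$ noise sequences $\xi_i$ obtained by conditionally centering $r_i$ or one coordinate of $\gamma g_\theta(s_i')$. They are conditionally $1$-subgaussian, and $k_i$ is determined before the noise.

For each sequence and each level $j$, apply Lemma D.1 with failure probability $\delta/(4j^2(dN+1))$. Lemma C.1 gives $\ln\det(I+G_j)\le5dj$. Hence, with probability at least $1-\delta/2$, at all times,
$$\Big\|\sum_{i:k_i=j}\xi_i\phi_i\Big\|_{(I+G_j)^{-1}}\le3K\sqrt j.$$
For $j\le k$ we have $\Sigma_k\succeq j^{-4}(I+G_j)$. Therefore
$$\Big\|\sum_{i:k_i\le k}k_i^{-4}\xi_i\phi_i\Big\|_{\Sigma_k^{-1}}\le3K\sum_jj^{-3/2}\le8K.$$
Averaging extends this bound to the coordinates of $\phi_\theta$.

Each error in (5), divided by $\|x\|_{\Sigma_k^{-1}}$, now has three parts:

- Noise contributes at most $8K\sqrt d$.
- Regularization contributes at most $2B$, since $\|M_\theta\|,\|\omega\|\le2B$.
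- By Cauchy–Schwarz and Lemma C.1, misspecification contributes at most $\zeta(\sum_ik_i^{-4})^{1/2}\le\zeta2^k\sqrt{11dk}\le1$.

Their sum is at most $K^2$. ∎

### C.3 Decomposition of the Optimality Gap

**Lemma C.3 (Optimism).** On $\mathcal E$, for valid $k$ and $t\ge2^k$, we have $W_t\ge V^\star(s_t)-\tau-2H\eta_k$.

*Proof.* Take the plan given by Theorem 3 at level $k$. Put $\xi_h=K^{41}\Sigma_k^{-1}\mu_h/U(\pi)$, or $0$ if $U(\pi)=0$. Define $f_h=\omega+\xi_h+M_{\theta_{h+1}}^\top f_{h+1}$. Then
$$\langle\mu_1,f_1\rangle=\rho^\pi+K^{41}U(\pi).$$

For $i\le k$ we have $I\preceq\Sigma_i\preceq\Sigma_k$, so $\|\xi_h\|\le\|\xi_h\|_{\Sigma_i}\le K^{41}$. Lemma B.1(a) gives $\|f_h\|\le K^{44}$. By (5), every residual in (4) has norm at most $K^{41}+K^2+K^{46}\le2K^{46}$.

Thus $f$ is feasible for (4), and the certificate has at least its objective value. Its best offer is at least $V^\star(s_t)-\tau-4\cdot2^{-k}-H\eta_k$. ∎

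**Lemma C.4 (Total excess).** On $\mathcal E$, for valid $k$, we have $\sum_{t\ge2^k}e_t\le K^{53}k^62^k$.

*Proof.* If the default offer wins, then $e_t=0$. Otherwise let the winning offer come from the vector $f_h$ of a level-$\ell$ certificate. Let $j$ be the least level among transitions $t-H+1,\dots,t$.

Suppose $j\ge2$, and put $i=\min\{k,j-1,\ell\}$. The level-$i$ estimates have not changed since the certificate was created, and $\|\phi_t\|_{\Sigma_i^{-1}}\le2^{-i}$. By (4) and (5),
$$\|f_h-\omega-M_{\theta_{h+1}}^\top f_{h+1}\|_{\Sigma_i}\le iK^{47}+K^2+K^{49}\le2iK^{49}.$$
Since $\zeta(1+K^{47})\le2^{-i}$, (1) gives
$$\langle\phi_t,f_h\rangle\le\mathbb E\big[r_t+\gamma\max_a\langle\phi(s_t',a),f_{h+1}\rangle\mid\mathcal F_t\big]+\eta_i.$$

We also have
$$\max_a\langle\phi(s_t',a),f_{h+1}\rangle-(H-h)\eta_\ell\le W_{t+1}\mathbb I\{s_t'\ne\bot\}.$$
Indeed, the left side is an offer at time $t+1$, unless $h=H$ or $s_t'=\bot$, in which case it is nonpositive.

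Hence $e_t\le(\eta_i-\eta_\ell-\eta_k)_+$. This is zero when $j>k$, and at most $\eta_{j-1}\le2\eta_j$ otherwise. For $j=1$, the bound $e_t\le K^{47}\le2\eta_1$ is immediate.

Each transition lies in at most $H$ windows. By Lemma C.1,
$$\sum_{t\ge2^k}e_t\le H\sum_{j\le k}8dj^54^j\cdot2\eta_j\le K^{53}k^62^k.\qquad∎$$

## D General Concentration Bounds

**Lemma D.1** ([19, Theorem 1]). Let $x_i\in\mathbb R^d$ be predictable, and let $\xi_i$ be adapted and conditionally $1$-subgaussian. Put $C_t=I+\sum_{i\le t}x_ix_i^\top$. With probability at least $1-\delta'$, for all $t$,
$$\Big\|\sum_{i\le t}\xi_ix_i\Big\|_{C_t^{-1}}^2\le\ln\det C_t+2\ln(1/\delta').$$

**Lemma D.2** (compare [1, Lemma F.4]). Let $X_i\in[0,1]$ be adapted to a filtration $(\mathcal G_i)$, and put $P_i=\mathbb E[X_i\mid\mathcal G_{i-1}]$. With probability at least $1-\delta'$, for all $m$,
$$\sum_{i\le m}P_i\le2\sum_{i\le m}X_i+2\ln(1/\delta').$$

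*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le m}(P_i/2-X_i)\big)$ is a nonnegative supermartingale. Apply Ville's maximal inequality. ∎
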